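# The Memory Needed to Generate Exactly Unbiased Bits from Loaded Dice and Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact extractor reads rolls of an unknown $m$-sided die and writes a stream of independent, unbiased bits. We determine, up to a constant factor in memory, how the long-run efficiency of a deterministic finite-state extractor depends on its memory. Running time is not restricted. With $s$ bits of memory, no exact extractor generates more than $\log_2(s+2)+5$ bits per roll from any die. More precisely, for a die $p$ let $\Lambda_p(s)$ be the minimum of $-\sum_a p_a\log_2(1-2^{-s_a})$ over all divisions $s=\sum_a s_a$ of the memory among the faces. Suppose that $s\ge\log_2 m$ and that no face has probability above $1-2^{-s}$. Then every exact extractor with $s$ bits loses at least $\Lambda_p(Cs)$ bits of entropy per roll, even if it was designed for $p$. Conversely, a single extractor with $Cs$ bits loses at most $\Lambda_p(s)$ on every die. Here $C$ is an absolute constant. For Markov chains of order $k$, keeping the loss below $\varepsilon\le1/4$ on every chain takes $\Theta(m^k(m-1)\log(1/\varepsilon))$ bits. With $o(m^k)$ bits the output rate tends to zero, even on perfectly uniform input.

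**Index Terms.** Random number generation, loaded dice, Markov chains, streams, space lower bounds.

## I. Introduction

Von Neumann [1] showed that a coin of unknown bias can produce perfectly fair bits. Elias [2] and Peres [3] showed that the number of bits per toss can approach the entropy. The same is true of loaded dice and Markov chains [2], [4], [5], and the loss on a finite input has been studied closely [6], [7].

Zhou and Bruck [8] asked for this efficiency from an algorithm that reads one symbol at a time in bounded space. Their random-stream algorithm approaches the entropy as its space grows. For an $m$-sided die its space is proportional to $m$, and for a Markov chain it runs one copy for every state of the chain. Blume-Kohout, Croke and Gottesman [9] gave a streaming form of Elias's algorithm that needs only logarithmic space for a coin. Its extension to dice, however, keeps a counter for every face.

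The memory of these algorithms is therefore exponential in the number of bits in a sample, and exponential in the order of a Markov source. It is natural to hope that hashing or sketching could remove this cost. We show that they cannot, and we find what can be achieved with any given memory.

We consider algorithms that satisfy the following conditions.

- *The algorithm is streaming.* It is a deterministic finite automaton over $\mathcal A=\{1,\dots,m\}$, $m\ge2$, which writes a possibly empty binary word at each step. We call it an *extractor*. Its *memory* $s$ is the logarithm of its number of states. The computation of a transition is not charged.
- *The algorithm is exact.* For every source in the given class and every binary word $y$, the output begins with $y$ with probability $2^{-|y|}$.

The class consists of all stationary Markov chains of order $k$ on $\mathcal A$ with positive transition probabilities. Dice are the case $k=0$. The *rate* $r$ on a source $p$ is the limiting expected output length per input symbol. The *loss* is $\varepsilon=H(p)-r$, where $H(p)$ is the entropy per symbol. Throughout, $C$ denotes an absolute constant that may change from one occurrence to the next.

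Our main result is that the trade-off for a die $p$ is governed by
$$
\Lambda_p(s)=\min\Big\{\sum_a p_a\log_2\frac1{1-2^{-s_a}}\ :\ s_a>0,\ \sum_a s_a=s\Big\}.\tag{1}
$$
Every exact extractor with memory $s$ has loss at least $\Lambda_p(Cs)$, provided that $\max_a p_a\le1-2^{-s}$. For $s\ge\log_2m$, one extractor with memory $Cs$ has loss at most $\Lambda_p(s)$ on all dice at once. For Markov chains we determine the worst-case memory for loss $\varepsilon\le1/4$ within an absolute constant factor.

The closest lower bounds that we know concern other tasks. Draper and Saad [10] study the reverse problem of sampling known distributions from fair bits. They prove bounds of order $\log(1/\varepsilon)$, which do not grow with the alphabet. Gagie [11] shows that one-pass compression to the $k$th-order entropy needs memory exponential in $k$ on worst-case inputs. Our bounds hold even when efficiency is required on one source only, such as the uniform source, which a compressor can simply copy.

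The key idea is that an exact extractor must never write more than its input is worth under *any* source. If its memory is small, we can splice together input segments on which it performs well and obtain a sequence that is worth too little under another source. The first step, a pumping argument followed by a potential function, is also used in [10]. The rest of the proof treats rare and frequent faces by different methods. Other borrowed techniques are credited where they occur.

Section II proves the lower bound for dice, and Section III gives the matching algorithm. Section IV treats Markov chains, and Section V concludes.

## II. The Lower Bound for Loaded Dice

### A. Description

The first result limits the rate, however large the entropy may be.

**Theorem 1.** *An exact extractor for $m$-sided dice with $s$ bits of memory has rate at most $\log_2(s+2)+5$ on every die.*

**Example 1.** With a gigabyte of memory, an exact extractor obtains fewer than $39$ bits per sample from independent $64$-bit samples, even if the samples are uniform.

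Approximate knowledge of the die does not help. The probability that the output begins with $y$ is an absorption probability of a finite Markov chain, so it is a rational function of the die. An extractor that is exact on some nonempty open set of dice is therefore exact on all dice.

The second result gives the whole trade-off.

**Theorem 2.** *Let $p$ be a die and let $\gamma=1-\max_a p_a$. Every exact extractor for dice with $s$ bits of memory has loss at least*
$$\Lambda_p\big(Cs+\log_2(1/\gamma)\big)$$
*on $p$.*

**Example 2.** For the fair die, $\varepsilon=\Lambda_p(s)$ is the curve
$$2^{-\varepsilon}+2^{-s/m}=1.$$
For a power law $p_a\propto a^{-1-\rho}$ with fixed $\rho>0$, equation (2) below gives $\Lambda_p(s)=\Theta(s^{-\rho})$ for $1\le s\le m$.

Theorems are stated in bits. In lemmas and proofs we measure memory, output and entropy in nats, so an output bit counts $\ln2$. This replaces $\log_2$ and $2^{-s_a}$ in (1) by $\ln$ and $e^{-s_a}$.

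For real $n>0$ define
$$M(n)=\sum_a\ln(1+np_a),\qquad L(n)=\sum_a p_a\ln\Big(1+\frac1{np_a}\Big).$$
The function $M$ is concave and increases from $0$ to $\infty$. The objective in (1) is convex, and at $s_a=\ln(1+np_a)$ all its partial derivatives equal $-1/n$. Hence
$$\Lambda_p(M(n))=L(n).\tag{2}$$

### B. Preliminary

Only the lengths of the output words will matter. We allow any order $k$ here, for later use.

**Definition 1.** A *meter of order $k$* is a finite, strongly connected automaton with one edge of real weight $w(\sigma,a)$ for each state $\sigma$ and symbol $a$. Each state carries a context $v(\sigma)\in\mathcal A^k$, and reading $a$ shifts $a$ into the context. For transition probabilities $q$, a walk $\sigma_0,a_1,\sigma_1,\dots,a_t,\sigma_t$ has
$$\operatorname{cost}_q=\sum_{i=1}^t\ln\frac1{q(a_i\mid v(\sigma_{i-1}))}.$$
We require
$$\operatorname{weight}\le\operatorname{cost}_q\quad\text{for every closed walk and every positive }q.\tag{3}$$
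The *rate* $r$ of the meter on $p$ is its stationary mean weight per step. Its *loss* is $H(p)-r$.

**Lemma 3.** *Given an exact extractor for order $k$ with memory $s$, and a source $p$, there is a meter with at most $m^ke^s$ states whose rate on $p$ is at least that of the extractor.*

*Proof.* Consider the reachable pairs consisting of an extractor state and the last $k$ symbols. Weight each edge by the length of its output. The rate of the extractor is a mixture of the rates of the closed communicating classes. Keep a class of largest rate.

Suppose that the word $u$ leads to a state at which the word $x$ traces a closed walk of weight $W$. The input $ux^j$ forces an output prefix of at least $jW$ nats. Exactness for $q$ gives
$$P_q(u)\,e^{-j\operatorname{cost}_q(x)}\le e^{-jW}.$$
Letting $j\to\infty$ proves (3). ∎

The same argument shows that an extractor with one state can write nothing. Thus every exact extractor has $s\ge\ln2$.

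We use three simple properties of meters.

First, by monotonicity and continuity, (3) also holds for nonnegative $q$ with $\sum_aq(a\mid v)\le1$.

Second, let $\varphi_q(\sigma)$ be the maximum of $\operatorname{weight}-\operatorname{cost}_q$ over all finite walks from $\sigma$. It is finite by (3). Every walk from $\sigma$ to $\sigma'$ satisfies
$$\operatorname{weight}-\operatorname{cost}_q\le\varphi_q(\sigma)-\varphi_q(\sigma').\tag{4}$$
Taking $q=p$ and averaging over a stationary step shows that the loss is nonnegative.

Third, adding $\psi(\sigma')-\psi(\sigma)$ to the weight of each edge $\sigma\to\sigma'$ changes neither (3) nor the rate. The Poisson equation of a finite irreducible chain is solvable, so we can choose $\psi$ to make
$$\sum_a p(a\mid v(\sigma))\,w(\sigma,a)=r\quad\text{for every }\sigma.$$
We then call the meter *balanced*.

### C. Proof of Theorem 1

**Lemma 4.** *Let $\xi$ be a real function on a finite probability space. There are a number $\theta$ and an event $G$ of probability $\alpha>0$ such that $\xi\ge\theta-2\ln\alpha$ on $G$, and*
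$$P[\xi\ge\theta+y]\le e^{-y/2}\quad\text{for all }y\ge0.$$
*In particular, $E\xi\le\theta+2$.*

*Proof.* Let $\theta$ be the maximum of $z+2\ln P[\xi\ge z]$ over the values $z$ of $\xi$. Take $G=\{\xi\ge z\}$ for a maximizing $z$. Both properties follow from this choice, and integrating the tail bounds the mean. ∎

The next lemma merges any set of faces into one. The rate drops by only about $\ln s$ each time the merged face occurs, whatever entropy the set contained.

**Lemma 5.** *Suppose that a meter for dice has at most $e^s$ states and loss $\varepsilon$ on $p$. Let $B$ be a nonempty set of faces with total probability $p_B$. Let $p'$ be the die in which $B$ is replaced by a single face $*$. Then some meter with at most $e^s$ states has loss*
$$\varepsilon'\le\varepsilon-\sum_{a\in B}p_a\ln\frac{p_B}{45(1+s)p_a}$$
*on $p'$.*

*Proof.* Balance the meter. Let $\nu$ be $p$ conditioned on $B$, and put $\kappa=1+s$. For each state $\sigma$, apply Lemma 4 to $w(\sigma,\cdot)$ under $\nu$, obtaining $\theta_\sigma$, $G_\sigma$ and $\alpha_\sigma$.

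Draw $a_1,a_2,\dots$ independently from $\nu$. The first $\lceil\kappa/\alpha_\sigma\rceil$ draws miss $G_\sigma$ with probability at most $e^{-\kappa}$. Since $e^se^{-\kappa}<1$, we can fix a sequence for which this happens at no state.

Give the $j$th draw the mass
$$\frac{\kappa}{(\kappa+j-1)(\kappa+j)}.$$
These masses sum to one and define a distribution $c$ on $B$. For $j\le\lceil\kappa/\alpha_\sigma\rceil$ the mass is at least $\alpha_\sigma^2/(6\kappa)$. Hence every state has a face $a(\sigma)\in B$ with
$$w(\sigma,a(\sigma))+\ln c(a(\sigma))\ge\theta_\sigma-\ln(6\kappa)\ge E_\nu w(\sigma,\cdot)-\ln(45\kappa).\tag{5}$$

Let $*$ move from $\sigma$ as $a(\sigma)$ does, and give this edge the weight on the left of (5). Keep the edges of all faces outside $B$. For a die $q'$ on the new alphabet, define $q(a)=q'(*)c(a)$ on $B$ and $q(a)=q'(a)$ elsewhere. Condition (3) for a new closed walk and $q'$ is exactly condition (3) for the corresponding old walk and $q$.

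By (5), the mean weight at every state is at least $r-p_B\ln(45\kappa)$. Any closed communicating class is therefore a meter with at least this rate. Finally,
$$H(p')=H(p)-\sum_{a\in B}p_a\ln(p_B/p_a),$$
which gives the stated loss. ∎

*Proof of Theorem 1.* Apply Lemma 3, and then Lemma 5 with $B=\mathcal A$. Since $\varepsilon'\ge0$, we get $r\le\ln(45(1+s))$. With $r$ and $s$ measured in bits, this reads $2^r\le45(1+s\ln2)\le32(s+2)$. ∎

### D. Proof of Theorem 2

Lemma 5 handles rare faces. For frequent faces, we show that the two end states of a walk nearly determine how often each face occurred along it. This forces the state to carry information about every frequent face at each of many time scales.

Summing information over time scales was used for the coin problem by Braverman, Garg and Woodruff [12]. The signs in the next proof come from a sequential coupling in the manner of Rosenblatt [13]. Bounding entropy by correlation with random weights is related to the work of Barvinok and Samorodnitsky [14].

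Since $\sum_{j\in\mathbb Z}e^{-|j|}<e$, every integer random variable $Y$ satisfies
$$H(Y)\le1+E|Y|.\tag{6}$$

Let $\sigma_0,X_1,\sigma_1,X_2,\dots$ be a stationary run of a meter of order $k$ on $p$. Put $h(t)=H(\sigma_t\mid\sigma_0)$. A *transition* is a pair $e=(v,a)$, and $\mu_e$ denotes its stationary probability. Fix integers $K\ge2$ and $t\ge1$, and a set $A$ of transitions with $t\mu_e\ge1$. For $e=(v,a)\in A$ define
$$\Delta_e=\sum_{i=1}^{Kt}\mathbf 1[v(\sigma_{i-1})=v]\big(\mathbf 1[X_i=a]-p(a\mid v)\big),$$
$$\delta_e=\sqrt{t\mu_e},\qquad V_e=\lfloor\Delta_e/\delta_e\rfloor,\qquad V=(V_e)_{e\in A}.$$

**Lemma 6.** *If the meter has loss $\varepsilon$, then*
$$h(Kt)-h(t)\ge H(V\mid\sigma_0)-6|A|-K^2t\varepsilon.$$

*Proof.* Put $Z=(\sigma_0,\sigma_{Kt})$. We first show that
$$H(V\mid Z)\le3|A|+K^2t\varepsilon.\tag{7}$$

Order $A$. Let $y_e$ be an integer median of $V_e$ given $Z$ and the earlier coordinates $V_{<e}$, and put $D_e=E|V_e-y_e|$. Let $\eta_e\in\{-1,1\}$ be the sign of $V_e-y_e$. Break ties with fresh randomness so that $\eta_e$ is unbiased given $Z$ and $V_{<e}$.

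The sign $\eta_e$ remains unbiased when we also condition on the earlier tie-breaking variables. It is therefore unbiased given $Z$ and $\eta_{<e}$. Consequently, *the whole vector $\eta$ is independent of $Z$.* Also $E[\eta_ey_e]=0$, so $E[\eta_eV_e]=D_e$ and
$$E[\eta_e\Delta_e/\delta_e]\ge D_e-1.$$

Put $u_e=\eta_e/(K\delta_e)$ on $A$ and $u_e=0$ elsewhere. Define a random source by
$$q(a\mid v)\propto p(a\mid v)\exp(u_{(v,a)}).$$
It is independent of $Z$, and both end states have the stationary law. So the right side of (4) has mean zero along our run, and
$$Ktr\le E[\operatorname{cost}_q].$$

Since $|u_e|\le1$, the logarithm of the normalizing factor at $v$ is at most $\sum_ap(a\mid v)(u_{(v,a)}+u_{(v,a)}^2)$. The squares $u_e^2$ are not random. Hence
$$
\begin{aligned}
Kt\varepsilon&\ge E[\operatorname{cost}_p-\operatorname{cost}_q]\\
&\ge\sum_{e\in A}\big(E[u_e\Delta_e]-Kt\mu_eu_e^2\big)\ge\frac1K\sum_{e\in A}(D_e-2).
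\end{aligned}
$$
The chain rule and (6) give $H(V\mid Z)\le\sum_e(1+D_e)$. This proves (7).

Now let $X'$ be the first $(K-1)t$ input symbols, and let $\Delta_e'$ be their contribution to $\Delta_e$. The remainder is a sum of $t$ martingale differences, with second moment at most $\delta_e^2$. Thus $E|V_e-\lfloor\Delta_e'/\delta_e\rfloor|\le2$, and (6) gives
$$H(V\mid\sigma_0,X')\le3|A|.$$
By stationarity and the Markov property, $H(\sigma_{Kt}\mid\sigma_0,X')=h(t)$. Therefore
$$
\begin{aligned}
h(Kt)-h(t)&=I(\sigma_{Kt};X'\mid\sigma_0)\\
&\ge I(V;X'\mid\sigma_0)-H(V\mid Z)\\
&\ge H(V\mid\sigma_0)-6|A|-K^2t\varepsilon.\qquad\blacksquare
\end{aligned}
$$

For a die, transitions are faces and $V$ is independent of $\sigma_0$. Call a set $A$ of faces *dominated* if some face outside $A$ is at least as likely as every face in $A$.

**Lemma 7.** *For a die and a dominated set $A$ with $tp_a\ge1$ on $A$, we have $H(V)\ge|A|(\frac12\ln K-3)$.*

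*Proof.* Assume that $A$ is nonempty. Its complement has probability at least $1/(|A|+1)$. The counts of the faces in $A$, together with the count of the complement, are distributed as independent Poisson variables conditioned to have sum $Kt$.

Every atom of a Poisson variable of mean $\lambda$ is at most $\lambda^{-1/2}$. The conditioning event has probability at least $1/(e\sqrt{Kt})$. So each count vector has probability at most
$$e\sqrt{|A|+1}\prod_{a\in A}(Ktp_a)^{-1/2}.$$
A value of $V$ arises from at most $\prod_a2\delta_a$ count vectors. Its probability is thus at most $e\sqrt{|A|+1}\,(2/\sqrt K)^{|A|}\le(e^3/\sqrt K)^{|A|}$. ∎

For the rest of this section, fix $K=\lceil e^{36}\rceil$ and $\Gamma=4K^6$. We make no attempt to keep these constants small.

**Lemma 8.** *Suppose that a meter for dice has at most $e^s$ states and loss $\varepsilon$ on $p$. If $A$ is dominated and $np_a\ge\Gamma$ on $A$, then*
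$$s+n\varepsilon\ge\frac1{16}\sum_{a\in A}\ln(1+np_a).$$

*Proof.* For each integer $j\ge0$ with $K^j\le n/(2K^2)$, apply Lemmas 6 and 7 with $t=K^j$ and $A_j=\{a\in A:K^jp_a\ge1\}$. Since $\frac12\ln K-9\ge\frac14\ln K$, they give
$$h(K^{j+1})-h(K^j)\ge\tfrac14|A_j|\ln K-K^{j+2}\varepsilon.$$
Sum over $j$. The left sides total at most $s$, and the subtracted terms total at most $n\varepsilon$. A face $a\in A$ lies in at least $\log_K(np_a/(2K^3))$ of the sets $A_j$. Finally, $np_a\ge\Gamma$ implies
$$\ln\frac{np_a}{2K^3}\ge\frac12\ln(np_a)\ge\frac14\ln(1+np_a).\qquad\blacksquare$$

*Proof of Theorem 2.* Pass to the meter of Lemma 3, and call its loss $\varepsilon$. Let face $1$ be a most likely face. For $n>0$ put
$$B=\{a:np_a<\Gamma\},\qquad A=\{a\ne1:np_a\ge\Gamma\}.$$
Let $M_A$ and $M_B$ be the corresponding parts of the sum $M(n)$.

Merge $B$ by Lemma 5, and let $\varepsilon'$ be the new loss. If $B$ is empty, do nothing. The set $A$ is dominated in the new die, so Lemma 8 gives
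$$n\varepsilon'\ge M_A/16-s.$$

Each face outside $B$ contributes at most $1/n$ to $L(n)$. Therefore
$$nL(n)\le|A|+1+n\sum_{a\in B}p_a\ln\frac{1+\Gamma}{np_a}.$$
Write $x=np_B$ and $y=45(1+\Gamma)(1+s)$. Combining the last inequality with Lemma 5 yields
$$n(\varepsilon-L(n))\ge n\varepsilon'-|A|-1+x\ln(x/y).$$
We have $x\ln(x/y)\ge x-y$, $x\ge M_B$ and $|A|\le M_A/32$. Hence
$$n(\varepsilon-L(n))\ge\frac{M_A+M_B}{32}-46(1+\Gamma)(1+s).$$

It remains to account for face $1$. Note that
$$M_A+M_B\ge\sum_{a\ne1}\ln(1+np_a)\ge\ln(1+n\gamma)\ge\ln(1+np_1)-\ln(1/\gamma).$$
So $M(n)\le2(M_A+M_B)+\ln(1/\gamma)$. Since $s\ge\ln2$, we obtain, for every $n>0$,
$$64n(\varepsilon-L(n))\ge M(n)-\ln(1/\gamma)-Cs.$$
Choose $n$ so that the right side is zero, and apply (2). ∎

## III. A Matching Universal Algorithm

### A. Preliminary

We use Elias's method [2] in the streaming form of [9], with a general stopping rule. For related constructions on Markov types, see [6]. We include the short proof.

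Fix the context that precedes a block of input. The *type* of a word is its vector of transition counts. Words of the same type have the same probability under every source. They also end in the same context: the initial one if every context is entered as often as it is left, and otherwise the only context with a surplus of entries.

Let $\mathcal T$ be a finite set of types containing zero. A block ends as soon as its type leaves $\mathcal T$.

**Lemma 9.** *A block can be processed by a streaming rule whose state is $(T,\ell)$, where $T$ is the current type and $\ell$ is the number of bits written in the block. For each reachable state, the output maps the words leading to that state bijectively onto $\{0,1\}^\ell$.*

*Proof.* Use induction on the length of the word. Group the words that reach type $T$ by their previous state and last symbol. On each group, the output so far is a bijection onto some $\{0,1\}^\ell$.

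While two groups have the same $\ell$, append $0$ to the outputs of one and $1$ to those of the other, and unite them. This preserves the bijection property. At the end, the groups have distinct values of $\ell$. The appended bits depend only on the previous state and the last symbol. ∎

Process consecutive blocks in this way. Given the initial context and the final states of all blocks, the outputs are independent uniform words. The resulting extractor is thus exact whenever its output is almost surely infinite.

For a die, let $\tau$ be the length of a block and $\Phi$ its final state. By Wald's identity the block has entropy $H(p)E\tau$. This also equals $H(\Phi)+E[\ell]\ln2$. The loss is therefore
$$H(\Phi)/E\tau.\tag{8}$$

### B. Description

The algorithm groups the faces into cells and extracts bits from the sequence of cells. The cells are the leaves of a binarization tree like that of [8], but the tree is pruned and is built on hashed names.

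Let $f=\lceil\log_2m\rceil$, and identify the faces with distinct elements of the field with $2^f$ elements. Fix a parameter $b\ge\max(2,\ln m)$. A *candidate* consists of a nonzero field element $\omega$ and a full binary tree of depth at most $f$ with between $2$ and $18b$ leaves. The *cell* of a face $a$ is the leaf whose address is a prefix of the $f$-bit word $\omega a$.

A candidate is run by applying Lemma 9 to the sequence of cells, with
$$\mathcal T=\Big\{T:\sum_c\ln(1+T_c)\le2b\Big\}.$$
Thus a block ends when its counters become too expensive to store.

The algorithm has two phases.

1. Run every candidate in turn on $t_0$ fresh rolls, counting its output but writing nothing. Remember the candidate with the largest count. The number $t_0=e^{O(b)}$ is fixed below.
2. Restart that candidate and run it forever, writing its output.

**Theorem 10.** *For every $m$ and every $s\ge\log_2m$, this algorithm, with a suitable $b=O(s)$, is exact, uses at most $Cs$ bits of memory, and has loss at most $\Lambda_p(s)$ on every $m$-sided die $p$.*

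Theorems 2 and 10 show that universality costs only a constant factor in memory. For $s\ge\log_2m$, one extractor with $O(s)$ bits matches the rate of every exact $s$-bit extractor on every die with $\max_ap_a\le1-2^{-s}$. The first phase takes time exponential in $s$, which does not affect the rate.

### C. Proof of Theorem 10

Fix $p$ and define $n$ by $M(n)=b$. The algorithm does not need to know $n$. Since $M(n)\ge\ln(1+n)$, we have $n\le e^b$.

**Lemma 11.** *For some candidate, a roll $X$ satisfies $H(X\mid\mathrm{cell})\le L(n)+b/n$.*

*Proof.* Call a face *heavy* if $np_a\ge1$, and *light* otherwise. Since $M(n)=b$, there are at most $2b$ heavy faces, and the light faces have total probability at most $2b/n$.

Choose $\omega$ uniformly among the nonzero elements. As in universal hashing [15], the words of two distinct faces agree in their first $j\le f$ bits with probability at most $2^{-j}$. They never agree in all $f$ bits.

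Choose $j_0$ with $4b\le2^{j_0}<8b$. Split a node of depth $j<f$ if $j<j_0$, or if the words of two heavy faces pass through it. Then no cell contains two heavy faces. The expected number of leaves is at most
$$2^{j_0}+\sum_{j\ge j_0}2b^2\,2^{-j}\le9b.$$
Condition on having at most $18b$ leaves. This event has probability at least $1/2$.

Let $z_a$ be the total probability of the light faces other than $a$ in the cell of $a$. Before conditioning, two distinct faces share a cell with probability at most $2^{-j_0}$. After conditioning, therefore,
$$Ez_a\le2\cdot2^{-j_0}\cdot2b/n\le1/n.$$

Expanding the entropy within each cell gives
$$H(X\mid\mathrm{cell})=\sum_ap_a\ln\Big(1+\frac{z_a}{p_a}\Big)+\sum_{a\text{ heavy}}z_a\ln\Big(1+\frac{p_a}{z_a}\Big).$$
Each term is concave and increasing in $z_a$. By Jensen's inequality, the mean is at most $L(n)+M(n)/n$. ∎

**Lemma 12.** *Every candidate is an exact extractor with $e^{O(b)}$ states. Its blocks have length at most $e^{2b}$, and its rate on $p$ is at least $H(\mathrm{cell})-Cb/n$.*

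*Proof.* Each $T\in\mathcal T$ has $\prod_c(1+T_c)^{-2}\ge e^{-4b}$. Summing this product over all count vectors gives
$$|\mathcal T|\le e^{4b}(\pi^2/6)^{18b}.$$
Also $1+\sum_cT_c\le e^{2b}$ on $\mathcal T$, which bounds the block length. There are at most $18b|\mathcal T|$ final types, and $\ell\le e^{2b}\log_2m$. So there are $e^{O(b)}$ states, including the final ones.

Since $m>2^{f-1}$ and the root is split, at least two cells $c,c'$ are nonempty. The words $cc'$ and $c'c$ produce a bit. The output is thus almost surely infinite for every die, which proves exactness.

Let $T$ be the cell counts of $\lfloor n\rfloor$ rolls, and let $p_c$ be the probability of cell $c$. Concavity and subadditivity of $\ln(1+x)$ give
$$E\sum_c\ln(1+T_c)\le\sum_c\ln(1+np_c)\le M(n)=b.$$
The sum inside the expectation increases with time. By Markov's inequality, $P[\tau>\lfloor n\rfloor]\ge1/2$, so $E\tau\ge n/2$. Now apply (8) to the die whose faces are the cells. ∎

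*Proof of Theorem 10.* There are $J\le2m\cdot4^{18b}$ candidates. Consider one of them, with rate $r$, block lengths $\tau_i$, and block outputs of $o_i$ nats. Both $o_i$ and $r\tau_i$ lie in $[0,U]$, where $U=e^{2b}\ln m$. The differences $o_i-r\tau_i$ are independent with mean zero.

Sum these differences through the block containing roll $t_0$. The index of that block is a stopping time bounded by $t_0$, so the sum has second moment at most $t_0U^2$. If $Y$ is the output counted in the trial, then $Y-rt_0$ differs from this sum by at most $U$. Hence
$$E|Y/t_0-r|\le2U/\sqrt{t_0}.$$
The expected rate of the selected candidate is therefore within $4JU/\sqrt{t_0}$ of the best rate. Choose $t_0=e^{O(b)}$ to make this at most $e^{-b}\le1/n$.

The first phase stores two candidates, one candidate state and three counters, so the total memory is $O(b)$. The second phase uses rolls independent of the selection, so the algorithm is exact. By Lemmas 11 and 12, its loss is at most
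$$L(n)+C_1b/n$$
for an absolute constant $C_1\ge2$.

Take $b=e^{C_1}s$, and define $n_0<n$ by $M(n_0)=s$. Direct differentiation gives $L'(t)=-M'(t)/t$. Concavity gives $M(t)/t\ge b/n$ for $t\le n$. Thus
$$L(n_0)-L(n)=\int_{n_0}^n\frac{M'(t)}t\,dt\ge\frac bn\int_{n_0}^n\frac{M'(t)}{M(t)}\,dt=\frac{C_1b}n.$$
The loss is at most $L(n_0)=\Lambda_p(s)$. ∎

## IV. Extension for Markov Chains

### A. Description

A chain of order $k$ has $N=m^k$ contexts and $d=N(m-1)$ free parameters. The algorithms of Blum [4] and of Zhou and Bruck [8] keep a record for every context. The next theorem shows that memory of this order is necessary for any fixed positive rate. The *uniform source* is the source of independent uniform symbols.

**Theorem 13.** *Let an extractor with $s$ bits of memory be exact for chains of order $k$, and put $x=(1+s+\log_2N)/N$. Its rate on the uniform source is at most*
$$\min\{Cx^{1/4},\ \log_2(1+x)+C\}.$$

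Let $s^*(m,k,\varepsilon)$ be the least memory, in bits, of an exact extractor with loss at most $\varepsilon$ on every chain of order $k$.

**Theorem 14.** *For all $m\ge2$, $k\ge0$ and $0<\varepsilon\le1/4$,*
$$s^*(m,k,\varepsilon)=\Theta\big(d\log(1/\varepsilon)\big),$$
*with absolute constants. Moreover,*
$$\frac d2\log_2\frac1\varepsilon-Cd\sqrt{\log_2\frac1\varepsilon}\ \le\ s^*\ \le\ (d+2)\log_2\frac1\varepsilon+Cd\log_2\log_2\frac1\varepsilon.$$
*The lower bounds hold even if the loss is constrained only on the uniform source.*

The upper bound is a direct use of the streaming Elias method. The new part is the lower bound. It shows that this method is within a factor $2+o(1)$ of the least possible memory as $d\to\infty$ and $\varepsilon\to0$.

### B. Proof of Theorem 13

We need a form of (5) that can be multiplied along a walk. The use of an exponential moment for this purpose follows Maurey's infimum-convolution method [16].

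**Lemma 15.** *For every die $p$ and $0<\beta\le1$, there is a random distribution $Q$ on the faces such that every real function $\xi$ satisfies*
$$E\exp\Big(-\beta\max_a\big[\xi(a)+\ln Q(a)\big]\Big)\le\exp\big(-\beta E_p\xi+C\beta^2D^2\big),$$
*where $D=\ln(4/\beta)$.*

*Proof.* Draw $a_0,a_1,\dots$ independently from $p$. Let $Q$ give mass $1-\beta/2$ to $a_0$, and mass $\beta/(2j(j+1))$ to $a_j$ for $j\ge1$.

Apply Lemma 4 to $\xi$, and shift $\xi$ so that $\theta=0$. Let $J$ be the first $j\ge1$ with $a_j\in G$. Considering the faces $a_0$ and $a_J$, we see that the maximum in the statement is at least $Y-\beta$, where
$$Y=\max\{\xi(a_0),\ -D-2\ln\max(1,\alpha J)\}.$$
Clearly $EY\ge E_p\xi$. The positive part of $Y$ has second moment at most $8$, by Lemma 4. The negative part satisfies $Y^-\le D+2\ln\max(1,\alpha J)$.

Since $\beta D\le\ln4$ and $P[\alpha J>y]\le e^{1-y}$, it follows that $E[Y^2e^{\beta Y^-}]\le CD^2$. The inequality $e^{-y}\le1-y+y^2e^{y^-}$ now gives
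$$Ee^{-\beta Y}\le1-\beta E_p\xi+C\beta^2D^2\le\exp(-\beta E_p\xi+C\beta^2D^2).$$
The remaining factor $e^{\beta^2}$ is absorbed by increasing $C$. ∎

*Proof of Theorem 13.* Take the meter of Lemma 3 and balance it for the uniform source. It has at most $e^z$ states, where $z=1+s+\ln N$. It suffices to prove the bounds with $x=z/N$, which is at most the $x$ in the statement.

Fix a length $t\ge1$. On a walk $\sigma_0,\dots,\sigma_t$, let $I_j$ count the indices $i<j$ with $v(\sigma_i)=v(\sigma_j)$. From any starting state, under uniform input,
$$P[v(\sigma_i)=v(\sigma_j)]\le m^{-\min(j,k)}.$$
Indeed, each of the last $\min(j,k)$ symbols must repeat a specified earlier symbol. Summing over $i<j<t$ gives
$$E\sum_{j<t}I_j\le\lambda t,\qquad\text{where }\lambda=\frac t{2N}+\frac2t.$$

Put $c_i=\lambda^i/(1+\lambda)^{i+1}$ for $i\ge0$. These numbers sum to one. For a walk of length $t$ define
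$$F=\operatorname{weight}+\sum_{j<t}\ln c_{I_j}.$$
From every starting state, its mean under uniform input is at least $t(r-g(\lambda))$, where
$$g(\lambda)=\ln(1+\lambda)+\lambda\ln(1+1/\lambda).$$

For each context $v$ and each $0\le i<t$, take an independent copy $Q_{v,i}$ of the distribution in Lemma 15 for the fair die. Put
$$q(a\mid v)=\sum_{i<t}c_iQ_{v,i}(a).$$
From each state $\sigma$, build a walk of length $t$ as follows. After $j$ steps, let $\xi(a)$ be the change in the conditional mean of $F$, under uniform continuation, when the next symbol is $a$. This function has mean zero. Choose the symbol maximizing
$$\xi(a)+\ln Q_{v(\sigma_j),I_j}(a).$$
Let $W_\sigma$ be the sum of the $t$ maxima. The changes in conditional mean telescope, and $q(a\mid v)\ge c_iQ_{v,i}(a)$. So the walk satisfies
$$\operatorname{weight}-\operatorname{cost}_q\ge t(r-g(\lambda))+W_\sigma.$$

No pair $(v,i)$ is used twice on a walk, so each step examines a fresh independent copy of $Q$. Iterating Lemma 15 gives
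$$Ee^{-\beta W_\sigma}\le e^{Ct\beta^2D^2}.$$
Summing over the states, we find one choice of all the $Q_{v,i}$ for which
$$W_\sigma\ge-Ct\beta D^2-z/\beta\quad\text{for every }\sigma.$$
Concatenate the corresponding walks until a starting state repeats. Applying (3) to the resulting closed walk yields
$$r\le g(\lambda)+C\beta\ln^2(4/\beta)+\frac z{\beta t}.\tag{9}$$

First take $\beta=1$ and $t=\lceil z\rceil$. Then $\lambda\le x+2$, and (9) gives $r\le\ln(1+x)+C$. For $x\ge1$ this also implies $r\le Cx^{1/4}$.

For $x<1$, take $\beta=x^{1/3}$ and $t=\lceil z/\beta^2\rceil$. Then $\lambda\le3\beta$, and (9) gives
$$r\le C\beta\ln^2(4/\beta)\le Cx^{1/4}.\qquad\blacksquare$$

### C. Proof of Theorem 14

*1) Upper bound.* Read the first $k$ symbols without writing. Then apply Lemma 9 to blocks of fixed length $n=\lambda(d+1)$, where $\lambda\ge2$ is an integer.

Fix a spanning tree of the undirected multigraph of contexts and transitions. Exactly $d+1$ transitions lie outside it. By conservation of flow, their counts and the two end contexts determine the type. Including the initial context, there are therefore at most
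$$N^2\binom{n+d+1}{d+1}(1+n\log_2m)$$
block states. Reading the first context takes fewer than $N$ further states. The memory is at most $(d+2)\ln\lambda+Cd$.

Given its initial context, a block has entropy $nH(p)$. As in (8), the loss is at most the logarithm of the number of block states divided by $n$. This is $O((\ln\lambda)/\lambda)$, and it is at most $\varepsilon$ for $\lambda=\lceil C\varepsilon^{-1}\ln(1/\varepsilon)\rceil$.

For this choice there are fewer final states than blocks, so output has positive probability from every context. The extractor is thus exact and has the stated memory.

*2) Lower bound for small loss.* Take the meter of Lemma 3 for the uniform source. Let $K\ge e^{24}$ be an integer. Apply Lemma 6 with $t=NmK^j$, where $j\ge2$, and with $A=\{(v,a):a\ne1\}$. Then $|A|=d$ and $\delta_e^2=K^j$.

To bound $H(V\mid\sigma_0)$, generate the input from exit sequences, as in [5]. Each context $v$ has an independent list of uniform symbols, independent of $\sigma_0$. The $i$th visit to $v$ reads the $i$th entry of its list.

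Let $R_v$ be the number of entries read from this list in $Kt$ steps. Its mean is $\bar R=mK^{j+1}$. Contexts at distance at least $k$ are independent. At a distance $i<k$, the probability of returning to $v$ is at most $m^{-i}$. Hence $\operatorname{Var}R_v\le3\bar R$.

Define $\tilde\Delta_e$ and $\tilde V_e$ like $\Delta_e$ and $V_e$, but using exactly the first $\bar R$ entries of each list. The vector $\tilde V$ is independent of $\sigma_0$. Applying Lemma 7 to each list gives
$$H(\tilde V)\ge d\big(\tfrac12\ln K-3\big).$$

The event $R_v\ge i$ is determined by $\sigma_0$, the other lists, and the first $i-1$ entries of the list of $v$. Orthogonality of martingale differences therefore gives
$$E(\Delta_e-\tilde\Delta_e)^2\le\frac{E|R_v-\bar R|}m\le\frac{\sqrt{3\bar R}}m\le K^j.$$
So $E|V_e-\tilde V_e|\le2$, and (6) gives $H(\tilde V\mid V)\le3d$. It follows that $H(V\mid\sigma_0)\ge d(\frac12\ln K-6)$. Lemma 6 now yields
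$$h(NmK^{j+1})-h(NmK^j)\ge d\big(\tfrac12\ln K-12\big)-NmK^{j+2}\varepsilon.$$

Sum over all $j\ge2$ with $K^{j+2}\varepsilon\le1$. There are at least $\log_K(1/\varepsilon)-4$ such indices, and the subtracted terms total at most $2Nm\le4d$. Thus
$$s+\ln N\ge d\big(\log_K(1/\varepsilon)-4\big)\big(\tfrac12\ln K-12\big)-4d.$$
Choose $K=\lceil\exp(24+\sqrt{\ln(1/\varepsilon)})\rceil$ and use $\ln N\le d$. This proves the displayed lower bound in the theorem.

*3) The remaining losses.* Part 2 gives $s=\Omega(d\ln(1/\varepsilon))$ when $\varepsilon$ is below an absolute constant. For the other values, it suffices to prove $s=\Omega(d)$.

The rate on the uniform source is at least $\log_2m-1/4\ge3/4$ bits. The two bounds of Theorem 13 give $x=\Omega(1)$ and $1+x=\Omega(m)$. Hence $x=\Omega(m)$, that is,
$$1+s+\ln N=\Omega(d).$$
Since $N\le d$, this gives $s=\Omega(d)$ for large $d$. For bounded $d$, the bound $s\ge\ln2$ suffices. ∎

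## V. Conclusion

For deterministic finite-state extractors, the curve $\Lambda_p$ describes the trade-off between memory and long-run loss on each die, up to a constant factor in memory. This holds whenever the memory can hold one roll and no face has probability above $1-2^{-s}$, and one algorithm attains it on all these dice. For Markov chains, the worst-case memory for loss $\varepsilon\le1/4$ is proportional to the number of parameters times $\log(1/\varepsilon)$. In particular, the growth of space with the number of faces and contexts in the algorithms of [8] is unavoidable.

Three questions remain. Theorem 14 places the leading memory per parameter, for large $d$, between $\frac12\log_2(1/\varepsilon)$ and $\log_2(1/\varepsilon)$, and we do not know the exact coefficient. The algorithm of Section III has an exponentially long first phase, and a fast algorithm with the same guarantee would be useful. Finally, we have no analogue of $\Lambda_p$ for an individual Markov chain.
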